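# Causal Inference without Causal Ordering: Solvable Models are Signed Sums of Sequential Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic formulas of causal inference are proved by induction along an ordering of the variables. Witsenhausen's notion of solvability asks for less: the closed-loop equations must have a unique solution, whatever the policies. A solvable model may have no causal ordering at all. We prove that every solvable model, on arbitrary standard Borel spaces, is an explicit signed sum of sequential models, with coefficients $\pm1$ that depend neither on the policies nor on the state of Nature. This identity characterizes solvability. We deduce the g-formula, inverse probability weighting, static reduction and the chain rule for relative entropy, the last one even for countably many agents. We show that topological separation implies conditional independence, whatever the cycles, as soon as the conditioning variables have a joint density. Without a density, independence is restored by conditioning on one more finite-valued variable, and every finite table of odds ratios can occur. Finally, with hidden confounders, we show that identification reduces to one confounded group at a time, and we give a complete criterion for finite variables when confounding inside each group is unrestricted.

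## 1 Introduction

Much of causal inference rests on three results: the g-formula [18], the do-calculus [16] and the factorization into confounded components [24]. Each is proved by listing the variables so that causes come before effects. In a system with feedback there is no such list.

Witsenhausen [26] proposed a notion of well-posedness that mentions no ordering. Each variable is chosen by an agent with prescribed information, and the model is *solvable* if the closed-loop equations have exactly one solution for every choice of policies. He showed that a solvable model need not be causal, even if the order of play may depend on earlier decisions. Heymann, De Lara and Chancelier [11] built Information Dependency Models on this notion and derived the do-calculus from a single criterion, topological separation. Their proof needs countable variables, a restriction they expected to be essential in view of an example of Spirtes [23]. They left open the continuous case, identification, and the comparison with the well-posedness conditions of [6].

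We approach these questions through a structure theorem. Split the agents into successive rounds, and let each agent apply its policy as if everyone who has not yet played had made a fixed default decision. Each such schedule $\pi$ gives a sequential model, with outcome $U^\pi$. We show that the outcome $U$ of a solvable model with $n$ agents satisfies, at every state of Nature,
$$
\delta_{U}=\sum_{\pi}(-1)^{\,n-|\pi|}\,\delta_{U^\pi},
$$
where $|\pi|$ is the number of rounds. Consequently, a linear identity satisfied by the laws of all the $U^\pi$ is satisfied by the law of $U$. Conditional independence and identification are not linear. We treat them with a local form of the same argument, which shows that a solvable model is sequential on each of finitely many pieces.

**Related work and contributions.** For cyclic structural models, d-separation is valid for discrete variables under suitable uniqueness assumptions [17, 15, 9], and for linear models and models whose Jacobian factorizes [23, 9]. For general variables one has the weaker σ-separation and its calculus [9, 10, 6]. Finite models without unique solutions are treated in [8].

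Solvable information structures were rediscovered in the foundations of physics as *process functions* [5, 4, 3]. Their characterization by pairwise exclusivity, that is, (i)⇔(ii) in Theorem 5, is known there (see [7]), and so is the elimination of agents in Lemma 13 [4]. In finite dimension, processes without causal order are known to lie in the affine hull of ordered ones [22]. Our identity is explicit, holds on arbitrary spaces, and uses only truncations of the given model, so it preserves the noises and creates no arrows. Its inclusion–exclusion over first movers is the one Robinson used to count acyclic digraphs [19].

Besides this identity (Theorem 5), the contributions are the following.

1. Theorems 7 and 9 give the g-formula, likelihood ratios and the entropy chain rule. Corollary 8 extends static reduction to all solvable models. It was known for sequential models [27] and studied for causal ones in [14].
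2. Theorem 10 proves the rule of [11] for continuous and mixed variables with a density. It also describes what remains of the rule when there is no density.
3. Theorem 11 extends the Tian–Pearl decomposition [24] to models without an ordering, and derives a complete identification criterion for finite variables. The proof uses the cut-and-paste property of Hellinger distance from communication complexity [2], and response types as in [1, 28]. For identification in acyclic and context-specific graphs, see [21, 25].

The exposition has two parts. Sect. 2 and 3 contain the definitions, the results and an example. Sect. 4 proves the decomposition, and Sect. 5 proves its probabilistic consequences.

## 2 Solvable Information Dependency Models

We recall Witsenhausen's model in §2.1 and topological separation in §2.2. Sequential truncations are defined in §2.3. All spaces are nonempty and standard Borel, but information fields are arbitrary sub-σ-fields.

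### 2.1 Information fields and solvability

**Definition 1 ([26]).** A *W-model* consists of a set $\mathbb A$ of $n<\infty$ agents, a space $\Omega$ of states of Nature and, for each agent $a$, a decision space $\mathbb U_a$ and an *information field* $\mathcal I_a$. The latter is a subfield of the Borel field of $\Omega\times\mathbb U$, where $\mathbb U=\prod_a\mathbb U_a$. A *policy* of $a$ is an $\mathcal I_a$-measurable map $\lambda_a:\Omega\times\mathbb U\to\mathbb U_a$. The model is *solvable* if, for every profile $\lambda=(\lambda_a)_a$ and every $\omega$, the system
$$
u_a=\lambda_a(\omega,u),\qquad a\in\mathbb A, \tag{1}
$$
has exactly one solution, denoted by $U(\omega)$.

We write $(\omega,u)\sim_a(\omega,v)$ when no set of $\mathcal I_a$ separates these two points. Every policy of $a$ then takes the same value at both.

**Definition 2 ([11]).** An *Information Dependency Model* (IDM) is a W-model in which $\Omega=\prod_a\Omega_a$ carries a product probability $\mathbb P$, and the sets of $\mathcal I_a$ depend on $\omega$ only through $\omega_a$. Given a profile, the *kernel* $k_a(\cdot\mid u)$ of agent $a$ is the law of $\lambda_a(\omega_a,u)$ for fixed $u$. If the model is solvable, $Q$ denotes the law of $U$.

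We write $u\approx_a v$ when $(\omega,u)\sim_a(\omega,v)$ for all $\omega$. This implies $k_a(\cdot\mid u)=k_a(\cdot\mid v)$.

### 2.2 Conditional precedence and topological separation

Let $W\subset\mathbb A$. A *context* is a product $H=\prod_aH_a$ of nonempty Borel sets, with $H_a=\mathbb U_a$ for $a\notin W$. We say that $b$ *precedes* $a$ on $H$ if $(\omega,u)\not\sim_a(\omega,v)$ for some $\omega$ and some $u,v\in H$ that differ only at $b$. Changing one coordinate at a time shows that, on $H$, a policy of $a$ depends on $u$ only through the agents that precede $a$.

**Definition 3 ([11]).** The *closure* $\overline B$ of $B\subset\mathbb A$ is the smallest superset of $B$ that contains every $b\notin W$ preceding one of its elements on $H$. Let $Y,Z,W$ be disjoint. Then $Y$ and $Z$ are *topologically separated* given $(W,H)$ if there is a splitting $W=W_1\sqcup W_2$ with
$$
\overline{Y\cup W_1}\cap\overline{Z\cup W_2}=\emptyset .
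$$

Arbitrary sets $H$ are allowed in [11], but some restriction is needed. Two agents who toss independent coins and observe nothing else are separated, and yet they are dependent given $H=\{u_Y=u_Z\}$.

### 2.3 Sequential truncations

Fix any default $r\in\mathbb U$. For $u\in\mathbb U$ and $B\subset\mathbb A$, let $u^B$ be equal to $u$ on $B$ and to $r$ elsewhere.

**Definition 4.** A *schedule* $\pi$ is an ordered partition $(B_1,\dots,B_{|\pi|})$ of $\mathbb A$ into nonempty sets. For $a\in B_j$, put $\pi(a)=B_1\cup\dots\cup B_{j-1}$. The *truncation* of (1) along $\pi$ is the system
$$
u_a=\lambda_a\bigl(\omega,u^{\pi(a)}\bigr),\qquad a\in\mathbb A. \tag{2}
$$

System (2) is solved round by round. It therefore has a unique solution $U^\pi(\omega)$, which is Borel in $\omega$. We identify total orderings $\sigma$ with schedules made of singletons.

## 3 Decomposition, do-calculus and identification

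We state the decomposition in §3.1. We then turn to the g-formula in §3.2, to the do-calculus in §3.3 and to hidden confounders in §3.4.

### 3.1 The decomposition theorem

**Theorem 5 (Decomposition).** For a W-model, the following are equivalent.

(i) The model is solvable.

(ii) For all $\omega$ and all $u\neq v$, there is an agent $a$ with $u_a\ne v_a$ and $(\omega,u)\sim_a(\omega,v)$.

(iii) For every profile $\lambda$, every $\omega$ and every $u$,
$$
\mathbf 1\{u\text{ solves (1)}\}=\sum_\pi(-1)^{n-|\pi|}\,\mathbf 1\{u=U^\pi(\omega)\}. \tag{3}
$$

(iv) The model is solvable, and $U$ is Borel for every profile.

Moreover, the coefficients in (3) add up to $1$.

No probability appears in (3), so it holds under arbitrary confounding. In particular, the closed-loop law is determined by finitely many experiments without feedback.

The theorem also places solvability relative to [6]. Every profile of a solvable model defines a simple structural causal model, by Lemma 13(a) below. Spirtes' equations $Z=WY+R_Z$, $W=ZX+R_W$ are not a profile of any solvable model: when $XY\ne0$, changing both $Z$ and $W$ changes both right-hand sides, which contradicts (ii).

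**Example 6 (Continuous feedback without causal ordering).** This is a real-valued version of the example in [26, 11]. Agents $3$ and $4$ observe only their own noises. Agent $0$ observes $u_3$, and agent $1$ observes $u_4$. An agent $i\in\{0,1,2\}$ is *active* when $u_{i+1}>0\ge u_{i+2}$, with indices modulo $3$. It observes its own noise and whether it is active. If it is active, it also observes the real numbers $u_{i+1}$ and $u_{i+2}$. None of these three agents can decide before the other two.

To check (ii), take $u\ne v$. If they differ at agent $3$ or $4$, that agent works. Otherwise, note that at most one agent is active at any point.

- Suppose the same agent is active at $u$ and $v$, or none is active at either. Any inactive agent whose decisions differ works. If there is none, the active agent works.
- Suppose $i$ is active at $u$ and nobody is active at $v$. Then $v_0,v_1,v_2$ are all positive or all nonpositive, so $i+1$ or $i+2$ works.
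- Suppose $i$ is active at $u$ and $i+1$ is active at $v$. Then $u_{i+2}\le0<v_{i+2}$, so $i+2$ works.

Up to exchanging $u$ and $v$, these cases are exhaustive. The model is thus solvable.

### 3.2 The g-formula and changes of policy

For probabilities $k',k$ on the same space, let $[k':k](x)\in[0,\infty]$ be the upper limit of $k'(C)/k(C)$, with $0/0=0$. Here $C$ runs through the cells containing $x$ in a fixed refining sequence of finite partitions that generates the Borel field. This function is jointly Borel in $(k',k,x)$. By martingale convergence,
$$
k\bigl([k':k]=\infty\bigr)=0,\qquad \mathbf 1\{[k':k]<\infty\}\,k'=[k':k]\,k. \tag{4}
$$
Relative entropy is denoted by $\mathrm{KL}$.

**Theorem 7 (g-formula).** Consider a solvable IDM and two profiles $\lambda,\lambda'$, with kernels $k_a,k'_a$ and laws $Q,Q'$.

(a) We have
$$
Q(du)=\sum_\pi(-1)^{n-|\pi|}\prod_a k_a\bigl(du_a\mid u^{\pi(a)}\bigr).
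$$
The kernel $k_a(\cdot\mid u)$ does not depend on $u_a$. If each $k_a$ has a Borel density $p_a(x\mid u_{-a})$ with respect to a σ-finite measure $\mu_a$, then $Q$ has density $\prod_ap_a(u_a\mid u_{-a})$ with respect to $\bigotimes_a\mu_a$.

(b) Let $\psi\ge0$ be Borel, with $\psi(x,u)=\psi(x,v)$ whenever $u\approx_av$. Then
$$
\int\psi(u_a,u)\,Q(du)=\iint\psi(x,u)\,k_a(dx\mid u)\,Q(du).
$$

(c) Put $\rho_a(u)=[k'_a(\cdot\mid u):k_a(\cdot\mid u)](u_a)$ and $N=\bigcup_a\{\rho_a=\infty\}$. Then $Q(N)=0$ and $\mathbf 1_{N^c}\,Q'=\bigl(\prod_a\rho_a\bigr)\,Q$.

(d) We have
$$
\mathrm{KL}(Q'\,\|\,Q)=\sum_a\int \mathrm{KL}\bigl(k'_a(\cdot\mid u)\,\|\,k_a(\cdot\mid u)\bigr)\,Q'(du). \tag{5}
$$

Part (b) says that $k_a$ is the observational conditional law of $U_a$ given what $a$ can observe of the decisions. Together with (c), this identifies the effect of an absolutely continuous change of policy by inverse probability weighting.

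**Corollary 8 (Static reduction).** Consider a solvable W-model in which $\mathcal I_a$ is generated by a Borel observation $\eta_a(\omega_0,\omega_a,u)$, where $\omega_0$ and the $\omega_a$ are independent. Suppose that $\eta_a(\omega_0,\cdot,u)$ has a Borel density $f_a(y\mid\omega_0,u_{-a})$ with respect to a probability $\mu_a$. Then, for all policies $\gamma_a\circ\eta_a$ with $\gamma_a$ Borel, and every Borel cost $c\geq0$,
$$
\mathbb E\,c(\omega_0,U)=\mathbb E\int c\bigl(\omega_0,\gamma(y)\bigr)\prod_a f_a\bigl(y_a\mid\omega_0,\gamma(y)_{-a}\bigr)\,\mu_a(dy_a),
$$
where $\gamma(y)=(\gamma_a(y_a))_a$.

On the right-hand side, the observations are independent and unaffected by the decisions.

Definitions 1 and 2 also make sense for a countably infinite set of agents. The sum (3) is then unavailable, but the chain rule survives.

**Theorem 9.** Formula (5) holds in every solvable IDM with countably many agents. In particular, two profiles with the same kernels have the same law.

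### 3.3 Independence and do-calculus

**Theorem 10 (Do-calculus).** Consider a solvable IDM and any profile. Let $Y$ and $Z$ be topologically separated given $(W,H)$, with splitting $W=W_1\sqcup W_2$.

(a) Let $\mu=\bigotimes_{a\in W}\mu_a$ be any product of σ-finite measures. There is a $\mu$-null Borel set $N$ such that, on the event $\{U\in H,\ U_W\notin N\}$, the variables $U_Y$ and $U_Z$ are independent given $U_W$. In particular, if $U_W$ has a density with respect to some such product, then
$$
\mathbb P(U_Y\in\cdot\mid U_W,U_Z)=\mathbb P(U_Y\in\cdot\mid U_W)\quad\text{a.s. on }\{U\in H\}. \tag{6}
$$

(b) In all cases, there is a random variable $T$ with at most $|W_1|!\,|W_2|!$ values such that, on $\{U\in H\}$, the variables $U_Y$ and $U_Z$ are independent given $(U_W,T)$. For $H=\mathbb U$, the conditional mutual information satisfies
$$
I(U_Y;U_Z\mid U_W)\le\log\bigl(|W_1|!\,|W_2|!\bigr).
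$$

(c) Conversely, let $M$ be an $m\times m$ matrix with positive entries, $m\geq2$. There is a solvable IDM, with a profile and two agents $y,z$ that are topologically separated given $(W,\mathbb U)$, such that $|W_1|=|W_2|=m$ and
$$
\mathbb P(U_y=i,\ U_z=j\mid U_W)=M_{ij}\,f_i(U_W)\,g_j(U_W)
$$
for some positive functions $f_i,g_j$.

With counting measures, (a) gives the rule of [11]. It also covers continuous and mixed variables, and it assumes nothing about the distribution of the variables outside $W$. As in [11], interventions are represented by additional regime agents who observe no decisions. Adding them preserves condition (ii).

In Example 6, let each agent play an arbitrary Borel function of its observations of the others, plus Gaussian noise. Theorem 7(a) provides a density, and Theorem 10(a) shows that $U_3$ and $U_4$ are independent given $(U_0,U_1,U_2)$. These variables are not countable, and they are not σ-separated.

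### 3.4 Identification with hidden confounders

Suppose that each agent observes the decisions through a known Borel signal $s_a:\mathbb U\to\mathbb S_a$, and that the fields generated by these signals form a solvable model. By Theorem 5, this means that
$$
u\ne v\ \Longrightarrow\ u_a\ne v_a\text{ and }s_a(u)=s_a(v)\text{ for some }a. \tag{7}
$$
The agents are partitioned into *districts*. A *mechanism* $m_D$ of a district $D$ consists of a hidden random variable $\omega_D$, in any space, and of Borel policies $\lambda_a(\omega_D,s_a(u))$ for $a\in D$. The hidden variables of different districts are independent. For $m=(m_D)_D$, let $Q[m]$ be the law of the solution.

When the decision and signal sets are finite, a mechanism induces a distribution $\nu_D$ on *response types* $t_D=(t_a)_{a\in D}$, where $t_a:\mathbb S_a\to\mathbb U_a$. Every distribution on response types arises in this way. Put
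$$
\chi_{D,u}(t_D)=\prod_{a\in D}\mathbf 1\{t_a(s_a(u))=u_a\},\qquad q_D(u)=\sum_{t_D}\nu_D(t_D)\,\chi_{D,u}(t_D),
$$
and let $\mathcal V_D$ be the linear span of the functions $\chi_{D,u}$, $u\in\mathbb U$. A *query* is a quantity
$$
\theta=\sum_t\varphi(t)\prod_D\nu_D(t_D).
$$
The probability of any interventional or counterfactual event is a query. A query is *identifiable* if it takes the same value on any two families of mechanisms with the same strictly positive law.

**Theorem 11 (Identification).**

(a) On arbitrary spaces, suppose that $Q[m]=Q[m']$. Then $Q[m'']=Q[m]$ whenever $m''_D\in\{m_D,m'_D\}$ for every $D$.

(b) In the finite case, $Q=\prod_Dq_D$. If $Q>0$, then $q_D$ is the unique maximizer of the concave function $q\mapsto\sum_uQ(u)\log q(u)$ over the polytope of possible factors of $D$.

(c) In the finite case, $\theta$ is identifiable if and only if $\varphi(\cdot,t_{-D})\in\mathcal V_D$ for every district $D$ and every $t_{-D}$.

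By (a), the mechanisms compatible with an observed law form a Cartesian product over the districts. This remains true if the mechanisms of each district are restricted in any way, for instance by a graph of latent variables. Identifiability can thus be tested by varying one district at a time. Part (b) replaces Tian and Pearl's formula for $q_D$, which needs an ordering.

## 4 Solvability and sequential truncations

We prove Theorem 5 in §4.1. In §4.2 we establish two lemmas that are used throughout Sect. 5.

### 4.1 Solvability implies the signed decomposition

**Lemma 12.** Let $e_a(B)$ be real numbers, for $a\in\mathbb A$ and $B\subset\mathbb A$, and put $e_a=e_a(\mathbb A)$. Suppose that, for each $B\ne\mathbb A$, there is an $a\notin B$ with $e_a(B)=e_a$. Then
$$
\prod_ae_a=\sum_\pi(-1)^{n-|\pi|}\prod_ae_a(\pi(a)).
$$

*Proof.* Put $F(B)=\prod_{a\notin B}e_a$. For $B\ne\mathbb A$, the assumption gives $\prod_{a\notin B}(e_a-e_a(B))=0$. Expanding this product, we get
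$$
F(B)=\sum_{\emptyset\ne C\subset\mathbb A\setminus B}(-1)^{|C|-1}\Bigl(\prod_{a\in C}e_a(B)\Bigr)F(B\cup C).
$$
Iterate from $B=\emptyset$ until $F(\mathbb A)=1$ is reached. The successive sets $C$ form a schedule, and its sign is $\prod_j(-1)^{|B_j|-1}=(-1)^{n-|\pi|}$. ∎

*Proof of Theorem 5.* Lemma 12 with all $e_a(B)=1$ shows that the coefficients add up to $1$.

• We show that (i) implies (ii). Suppose (ii) fails at $(\omega,u,v)$. For each $a$ with $u_a\ne v_a$, choose a set of $\mathcal I_a$ that contains $(\omega,u)$ but not $(\omega,v)$. Let $\lambda_a$ equal $u_a$ on this set and $v_a$ elsewhere. Let every other agent play the constant $u_a$. Then both $u$ and $v$ solve (1) at $\omega$, so the model is not solvable.

• We show that (ii) implies (iii). Fix $\lambda,\omega,u$, and put $e_a(B)=\mathbf 1\{u_a=\lambda_a(\omega,u^B)\}$. Let $B\ne\mathbb A$. If $u^B=u$, then $e_a(B)=e_a$ for every $a$. Otherwise, (ii) gives an agent $a$ with $u_a\ne u^B_a$ and $(\omega,u)\sim_a(\omega,u^B)$. The first property gives $a\notin B$, and the second gives $e_a(B)=e_a$. So Lemma 12 applies, and its conclusion is (3).

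• We show that (iii) implies (iv). The right-hand side of (3) has finite support in $u$, and its sum over $u$ is $1$. Hence there is exactly one solution. For every Borel set $G\subset\mathbb U$, summing (3) over $u\in G$ gives
$$
\mathbf 1_G(U)=\sum_\pi(-1)^{n-|\pi|}\,\mathbf 1_G(U^\pi),
$$
which is a Borel function of $\omega$.

Finally, (iv) contains (i). ∎

### 4.2 Solvable models are piecewise sequential

Call a family of Borel maps $f_a:\Omega\times\mathbb U\to\mathbb U_a$ *exclusive* if, for all $\omega$ and all $u\ne v$, some agent $a$ has $u_a\ne v_a$ and $f_a(\omega,u)=f_a(\omega,v)$. By Theorem 5, every profile of a solvable model is exclusive. Conversely, an exclusive family is a profile of a solvable model, namely the one whose fields are generated by the $f_a$.

**Lemma 13.** Let $f$ be exclusive, and let $L\subset\mathbb A$.

(a) The family $(f_a)_{a\in L}$ is exclusive in $u_L$, with $(\omega,u_{L^c})$ as state of Nature. Hence, for each $x\in\mathbb U_{L^c}$, there is a unique $G(\omega,x)\in\mathbb U$ that extends $x$ and solves the equations of $L$. The map $G$ is Borel.

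(b) The family $f_a(\omega,G(\omega,x))$, $a\notin L$, is exclusive in $x$.

*Proof.* For (a), apply exclusivity to pairs that agree outside $L$, and use Theorem 5. For (b), apply it to $G(\omega,x)\ne G(\omega,x')$. The resulting agent has different decisions and equal right-hand sides at these two points. It cannot lie in $L$, because both points solve the equations of $L$. ∎

**Lemma 14.** Consider a solvable IDM.

(a) If $u\ne v$, some agent $a$ has $u_a\ne v_a$ and $u\approx_av$.

(b) Given two profiles $\lambda,\lambda'$, there is a Borel partition $(C^\sigma)$ of $\mathbb U$, indexed by the total orderings, such that
$$
\lambda_a(\omega,u)=\lambda_a\bigl(\omega,u^{\sigma(a)}\bigr)\qquad\text{for all }u\in C^\sigma,\ \omega\in\Omega,\ a\in\mathbb A, \tag{8}
$$
and likewise for $\lambda'$. For each of the two profiles, the laws of $U$ and $U^\sigma$ agree on $C^\sigma$.

*Proof.* Suppose (a) fails. For each $a$ with $u_a\ne v_a$, choose a value of $\omega_a$ at which $a$ distinguishes $u$ from $v$. Since $\Omega$ is a product, these values are coordinates of a single state $\omega$. At this state, condition (ii) fails.

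For (b), fix $u$. For each $B\ne\mathbb A$, there is an $a\notin B$ with $u\approx_au^B$. This is trivial if $u=u^B$, and follows from (a) otherwise. Choosing such agents successively, starting from $B=\emptyset$, we obtain an ordering $\sigma$ with $u\approx_au^{\sigma(a)}$ for all $a$.

Thus the sets on which (8) holds for both profiles cover $\mathbb U$. They are coanalytic, because they are defined by a universal quantifier over $\omega$. By Novikov's separation theorem [13, Theorem 28.5], a finite coanalytic cover can be shrunk to a Borel partition. Finally, a point of $C^\sigma$ solves (1) if and only if it solves the truncation along $\sigma$. So the events $\{U\in C^\sigma\}$ and $\{U^\sigma\in C^\sigma\}$ coincide, and $U=U^\sigma$ on them. ∎

## 5 Proofs of the probabilistic results

We collect two facts on sequential models in §5.1. The g-formula is proved in §5.2 and extended to countably many agents in §5.3. The key lemma on independence is in §5.4. It gives the do-calculus in §5.5, whose limits are shown in §5.6. Identification is treated in §5.7.

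### 5.1 Background on sequential models

Let $R=\prod_j\kappa_j(dx_j\mid x_{<j})$ and $R'=\prod_j\kappa'_j(dx_j\mid x_{<j})$ be finite products of probability kernels. Put $\rho_j(x)=[\kappa'_j(\cdot\mid x_{<j}):\kappa_j(\cdot\mid x_{<j})](x_j)$ and $N=\bigcup_j\{\rho_j=\infty\}$. Applying (4) to each factor gives
$$
R(N)=0,\qquad \mathbf 1_{N^c}R'=\Bigl(\prod_j\rho_j\Bigr)R. \tag{9}
$$

The next lemma is the classical product structure of a dialogue between two parties.

**Lemma 15.** Let $\xi_1,\xi_2$ be independent, and let $W=W_1\sqcup W_2$ be finite and totally ordered. For $j\in W_i$, let $X_j=h_j(\xi_i,X_{<j})$, with $h_j$ Borel. There are probability kernels $\gamma_i(d\xi_i\mid x)$ and $\kappa_j(dx_j\mid x_{<j})$, $j\in W_i$, built only from the law of $\xi_i$ and the maps $(h_j)_{j\in W_i}$, with the following properties.

(a) The law of $(\xi_1,\xi_2,X)$ is $\gamma_1(d\xi_1\mid x)\,\gamma_2(d\xi_2\mid x)\prod_j\kappa_j(dx_j\mid x_{<j})$.

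(b) If instead the $X_j$ with $j\notin W_i$ are drawn independently from probabilities $\mu_j$, the law of $(\xi_i,X)$ is $\gamma_i(d\xi_i\mid x)\prod_{j\in W_i}\kappa_j(dx_j\mid x_{<j})\prod_{j\notin W_i}\mu_j(dx_j)$.

*Proof.* Let $\gamma_{i,0}$ be the law of $\xi_i$. For $j\in W_i$, consider the law of $(h_j(\xi_i,x_{<j}),\xi_i)$ when $\xi_i$ has law $\gamma_{i,j-1}(\cdot\mid x_{<j})$. Disintegrate it, measurably in $x_{<j}$ [12, Chapter 1], as $\kappa_j(dx_j\mid x_{<j})\,\gamma_{i,j}(d\xi_i\mid x_{\le j})$. For $j\notin W_i$, put $\gamma_{i,j}=\gamma_{i,j-1}$. By induction on $j$, both formulas hold for $X_{\le j}$ with the kernels $\gamma_{i,j}$. Let $\gamma_i$ be the last of these. ∎

### 5.2 Solvability implies the g-formula

*Proof of Theorem 7.* Take the partition of Lemma 14(b), and let $Q^\sigma,Q'^\sigma$ be the laws of the truncations along $\sigma$. For $u\in C^\sigma$ we have $k_a(\cdot\mid u)=k_a(\cdot\mid u^{\sigma(a)})$, and likewise for $k'_a$.

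• Part (a). The noises are independent, so $U^\pi$ has law $\prod_ak_a(du_a\mid u^{\pi(a)})$. The first formula then follows from (3). Lemma 14(a), applied to points that differ only at $a$, shows that $k_a$ does not depend on $u_a$.

For the density, we may assume that the $\mu_a$ are probabilities. On $C^\sigma$, the law $Q$ equals $Q^\sigma$, whose density there is $\prod_a[k_a(\cdot\mid u):\mu_a](u_a)$. By Fubini's theorem, the factor of index $a$ equals $p_a(u_a\mid u_{-a})$ almost everywhere.

• Part (b). Let $U^*$ be the solution when $\lambda_a$ is replaced by a constant. It does not depend on $\omega_a$. We claim that $U\approx_aU^*$. If $U\ne U^*$, Lemma 14(a) gives an agent $b$ with $U_b\ne U^*_b$ and $U\approx_bU^*$. This agent cannot use the same policy in both systems, so $b=a$, which proves the claim. Therefore
$$
\psi(U_a,U)=\psi\bigl(\lambda_a(\omega_a,U^*),U^*\bigr).
$$
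Integrating first over $\omega_a$ gives $\mathbb E\,\psi(U_a,U)=\mathbb E\int\psi(x,U^*)\,k_a(dx\mid U^*)$. By the claim, $U^*$ can be replaced by $U$ on the right.

• Part (c). Apply (9) to $Q^\sigma$ and $Q'^\sigma$, restrict to $C^\sigma$, and sum over $\sigma$.

• Part (d). For any probabilities $k',k$, we have $\mathrm{KL}(k'\|k)=\int\log[k':k]\,dk'$, and the negative part of this integral is at most $1$. Apply (b), for the profile $\lambda'$, to the positive and negative parts. It shows that the right-hand side of (5) equals $\sum_a\int\log\rho_a\,dQ'$. If $Q'(N)>0$, both sides of (5) are infinite. Otherwise $dQ'/dQ=\prod_a\rho_a$ by (c), and (5) follows. ∎

*Proof of Corollary 8.* Fix $\omega_0$, and consider the system $y_a=\eta_a(\omega_0,\omega_a,\gamma(y))$ in the unknown $y$. It is exclusive. Indeed, let $y\ne y'$. If $\gamma(y)=\gamma(y')$, any agent with $y_a\ne y'_a$ works. Otherwise, the agent given by (ii) for $\gamma(y)$ and $\gamma(y')$ works. By Theorem 7(a), the solution has density $\prod_af_a(y_a\mid\omega_0,\gamma(y)_{-a})$. Its image under $\gamma$ is $U$. ∎

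### 5.3 Countably many agents

*Proof of Theorem 9.* Solution maps have Borel graphs, so they are Borel [13, Theorem 14.12]. With this observation, the proofs of (i)⇒(ii), of Lemma 14(a) and of Theorem 7(b) apply without change. As before, the right-hand side of (5) equals $\sum_a\int\log\rho_a\,dQ'$.

• First, we reduce to finitely many agents. Let $S\subset\mathbb A$ be finite, and fix the policies and the noises outside $S$. For $x\in\mathbb U_S$, let $G(x)$ be the solution when the agents of $S$ play the constants $x$. If $x\ne x'$, Lemma 14(a) gives an agent $a$ with $G_a(x)\ne G_a(x')$ and $G(x)\approx_aG(x')$. As in Lemma 13, this agent lies in $S$. So, conditionally on the noises outside $S$, the maps $\lambda_a(\omega_a,G(x))$ and $\lambda'_a(\omega_a,G(x))$, $a\in S$, are two profiles of one finite solvable IDM.

• Second, we prove a product identity. Let the $\vartheta_a$ be additional independent uniform variables on $[0,1]$. For $a\in S$, let $\psi_a(x,\vartheta,u)\ge0$ be bounded, Borel, invariant under $\approx_a$ in $u$, and such that $\iint\psi_a(x,\vartheta,u)\,k_a(dx\mid u)\,d\vartheta=1$. If the agents of $S$ follow $\lambda$, then, whatever the policies of the others,
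$$
\mathbb E\prod_{a\in S}\psi_a(U_a,\vartheta_a,U)=1. \tag{10}
$$
To see this, let each agent of the finite model announce its value of $\psi_a$ together with its decision. Nobody observes the announcements, so the family is still exclusive. In each truncation, the product of the announcements has mean $1$, as one sees by integrating from the last round to the first. Now apply (3), whose coefficients add up to $1$.

• Third, we prove the lower bound. Let $\ell_a(x,u)$ be $\log[k'_a(\cdot\mid u):k_a(\cdot\mid u)](x)$ clipped to $[-t,t]$, and put $c_a(u)=\int e^{\ell_a(x,u)}k_a(dx\mid u)\le1+e^{-t}$. The function $\Phi(u)=\sum_{a\in S}(\ell_a(u_a,u)-\log c_a(u))$ is bounded, and $\int e^\Phi dQ=1$ by (10). The Donsker–Varadhan inequality gives
$$
\mathrm{KL}(Q'\|Q)\ge\int\Phi\,dQ'\ge\sum_{a\in S}\int\ell_a(u_a,u)\,Q'(du)-|S|\log(1+e^{-t}).
$$
Let $t\to\infty$, and then let $S$ increase to $\mathbb A$.

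• Fourth, we prove the upper bound. We may assume that the right-hand side of (5) is finite, so that $k'_a(\cdot\mid u)\ll k_a(\cdot\mid u)$ for $Q'$-almost every $u$. Embed $\mathbb U_a$ in $\mathbb R$ as a Borel set. Let $\tau_a(\cdot\mid u)$ be the quantile function of $k_a(\cdot\mid u)$, and put
$$
F_a(x,\vartheta\mid u)=k_a\bigl((-\infty,x)\mid u\bigr)+\vartheta\,k_a(\{x\}\mid u),\qquad V_a=F_a(U_a,\vartheta_a\mid U).
$$
When $x$ has law $k_a(\cdot\mid u)$ and $\vartheta$ is independent and uniform, $F_a$ is uniform and $\tau_a(F_a\mid u)=x$ almost surely [20]. Apply (10) to normalized indicator functions of the $F_a$. It shows that $V_S$ is uniform on $[0,1]^S$ whenever the agents of $S$ follow $\lambda$. In particular, under $\lambda$, the $V_a$ are independent and uniform.

By Theorem 7(b), under either profile we have $U_a=\tau_a(V_a\mid U)$ for all $a$, almost surely. By Lemma 14(a), for given $V$ this system has at most one solution. By the Lusin–Souslin theorem [13, Theorem 15.1], there is therefore a single Borel map $\Psi$ with $U=\Psi(V)$ almost surely under both profiles.

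Let $\Lambda_S$ be the law of $V_S$ under $\lambda'$. Let $Q^{(S)}$ be the law of $U$ when $S$ follows $\lambda$ and the other agents follow $\lambda'$. Relative entropy on a countable product is the supremum over finite marginals. Using data processing twice, we get
$$
\mathrm{KL}(Q'\|Q)\le\sup_S\mathrm{KL}(\Lambda_S\,\|\,\mathrm{Leb}^S)\le\sup_S\mathrm{KL}(Q'\|Q^{(S)}).
$$
Condition on the noises outside $S$. Convexity of relative entropy and Theorem 7(d), applied to the finite model of the first step, bound $\mathrm{KL}(Q'\|Q^{(S)})$ by the sum of the terms of (5) with $a\in S$. ∎

### 5.4 Key lemma on conditional independence

**Lemma 16.** Let $\xi_1,\xi_2$ be independent, and let $W=W_1\sqcup W_2$ be finite. Suppose that the maps $\phi_a(\xi_i,w)$, for $a\in W_i$ and $w\in\mathbb U_W$, form an exclusive family. Let $X$ be the solution of the equations $w_a=\phi_a(\xi_i,w)$.

(a) For every product $\mu=\bigotimes_{a\in W}\mu_a$ of probabilities, there is a $\mu$-null Borel set $N$ such that $\xi_1$ and $\xi_2$ are independent given $X$, on the event $\{X\notin N\}$.

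(b) There is a random variable $T$ with at most $|W_1|!\,|W_2|!$ values such that $\xi_1$ and $\xi_2$ are independent given $(X,T)$.

Agents on the same side share their noise, so the local ordering can no longer be chosen as a function of $w$ alone. The proof shows that the *side* that moves next can be chosen without looking at the noises.

*Proof.* The argument has four steps.

• First, we choose the side that moves next. Let $B\subsetneq W$. Say that $a\in W_i\setminus B$ is *ready* at $(B,\xi_i,w)$ if $\phi_a(\xi_i,w)=\phi_a(\xi_i,w^B)$. By exclusivity, for all values of $(\xi_1,\xi_2,w)$, some agent is ready. Let $E_i(B)$ be the set of $w$ such that, for every value of $\xi_i$, some agent of $W_i\setminus B$ is ready.

We have $E_1(B)\cup E_2(B)=\mathbb U_W$. Otherwise, for some $w$, there would be a value of $\xi_1$ with no ready agent on side $1$ and a value of $\xi_2$ with no ready agent on side $2$. At this pair no agent would be ready. The two sets are coanalytic, so, as in Lemma 14, there is a Borel function $\iota(B,w)\in\{1,2\}$ with $w\in E_{\iota(B,w)}(B)$.

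• Second, we build a partition into rectangles. Fix an enumeration of $W$. Given $(\xi_1,\xi_2,w)$, start from $B=\emptyset$, and repeatedly add to $B$ the first ready agent of side $\iota(B,w)$. This defines a total ordering $\Sigma(\xi_1,\xi_2,w)$.

For an ordering $\sigma$, let $C_i^\sigma$ be the Borel set of pairs $(\xi_i,w)$ such that, for every $a\in W_i$, we have $\iota(\sigma(a),w)=i$ and $a$ is the first agent of side $i$ that is ready at $(\sigma(a),\xi_i,w)$. Then
$$
\mathbf 1\{\Sigma(\xi_1,\xi_2,w)=\sigma\}=\mathbf 1_{C_1^\sigma}(\xi_1,w)\,\mathbf 1_{C_2^\sigma}(\xi_2,w). \tag{11}
$$
On $C_i^\sigma$, the equations of side $i$ coincide with their truncations along $\sigma$. Let $J$ be the law of $(\xi_1,\xi_2,X)$, and let $J^\sigma$ be the corresponding law for the truncation. Both systems have unique solutions, so $J$ and $J^\sigma$ agree on $\{\Sigma=\sigma\}$. Hence
$$
J=\sum_\sigma\mathbf 1_{C_1^\sigma}\mathbf 1_{C_2^\sigma}\,J^\sigma. \tag{12}
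$$

• Third, we prove (b). By Lemma 15(a), the term of index $\sigma$ in (12) is
$$
\bigl(\mathbf 1_{C_1^\sigma}\gamma_1^\sigma\bigr)(d\xi_1\mid w)\;\bigl(\mathbf 1_{C_2^\sigma}\gamma_2^\sigma\bigr)(d\xi_2\mid w)\;\prod_j\kappa_j^\sigma(dw_j\mid w_{<j}).
$$
So $\xi_1$ and $\xi_2$ are independent given $X$ and $\Sigma(\xi_1,\xi_2,X)$. Let $T$ be the pair of orderings that $\Sigma(\xi_1,\xi_2,X)$ induces on $W_1$ and $W_2$. The function $\iota(\cdot,X)$ tells how to interleave them. Thus $(X,T)$ and $(X,\Sigma)$ generate the same field.

• Fourth, we prove (a). Let $K$ be a finite measure on a product space having $\mathbb U_W$ as a factor. It splits uniquely into a part $K^{\rm ac}$ whose $w$-marginal is absolutely continuous with respect to $\mu$, and a part whose $w$-marginal is singular. We have $K^{\rm ac}=\mathbf 1\{w\notin N\}K$ for some $\mu$-null Borel set $N$. By uniqueness, the map $K\mapsto K^{\rm ac}$ is additive and commutes with restriction to Borel sets.

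Now run side $i$ in open loop. That is, draw the $w_a$, $a\notin W_i$, from the $\mu_a$, independently of each other and of $\xi_i$, and solve the equations of side $i$, as Lemma 13(a) allows. Let $K_i$ be the resulting law of $(\xi_i,w)$. Define $K_i^\sigma$ in the same way from the truncated equations. Write
$$
K_i^{\rm ac}=\alpha_i(d\xi_i\mid w)\,\mu(dw),\qquad (K_i^\sigma)^{\rm ac}=\alpha_i^\sigma(d\xi_i\mid w)\,\mu(dw),
$$
with finite kernels $\alpha_i$ and $\alpha_i^\sigma$. The measures $K_i$ and $K_i^\sigma$ agree on $C_i^\sigma$, so
$$
\mathbf 1_{C_i^\sigma}\,\alpha_i=\mathbf 1_{C_i^\sigma}\,\alpha_i^\sigma\qquad\text{for $\mu$-almost every }w. \tag{13}
$$
Put $\rho^\sigma_j(w)=[\kappa^\sigma_j(\cdot\mid w_{<j}):\mu_j](w_j)$. Lemma 15(b) and (9) give $\alpha_i^\sigma=\gamma_i^\sigma\prod_{j\in W_i}\rho_j^\sigma$. Lemma 15(a) and (9) then give $(J^\sigma)^{\rm ac}=\alpha_1^\sigma\,\alpha_2^\sigma\,\mu$. Using (12), (13) and (11) in turn, we obtain
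$$
J^{\rm ac}=\sum_\sigma\mathbf 1_{C_1^\sigma}\mathbf 1_{C_2^\sigma}\,\alpha_1^\sigma\alpha_2^\sigma\,\mu
=\Bigl(\sum_\sigma\mathbf 1_{C_1^\sigma}\mathbf 1_{C_2^\sigma}\Bigr)\alpha_1\alpha_2\,\mu
=\alpha_1(d\xi_1\mid w)\,\alpha_2(d\xi_2\mid w)\,\mu(dw).
$$
Hence, outside a $\mu$-null set of values $w$, the conditional law of $(\xi_1,\xi_2)$ given $X=w$ is a product. ∎

### 5.5 Topological separation implies conditional independence

*Proof of Theorem 10(a) and (b).*

• First, we remove the context. Let $\varrho:\mathbb U\to H$ be a Borel retraction that acts coordinatewise, and put $\tilde\lambda_a(\omega,u)=\lambda_a(\omega,\varrho(u))$. This family is exclusive. Indeed, if $u\ne v$ and $\varrho(u)=\varrho(v)$, any agent with $u_a\ne v_a$ works. Otherwise, the agent that works for $\varrho(u)$ and $\varrho(v)$ does.

The systems defined by $\lambda$ and $\tilde\lambda$ have the same solutions in $H$. So $\{U\in H\}=\{\tilde U\in H\}$, and $U=\tilde U$ on this event, which is determined by $\tilde U_W$. We may therefore replace $\lambda$ by $\tilde\lambda$. Each policy now depends, on all of $\mathbb U$, only on its own noise and on the agents that precede it on $H$.

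• Second, we eliminate the agents outside $W$. Put $A_1=\overline{Y\cup W_1}$, $A_2=\overline{Z\cup W_2}$, $L_i=A_i\setminus W$ and $\xi_i=\omega_{A_i}$. The sets $A_1$ and $A_2$ are disjoint, so $\xi_1$ and $\xi_2$ are independent.

By definition of the closure, the equations of $A_i$ involve only $\xi_i$, $u_{L_i}$ and $u_W$. By Lemma 13(a), we may drop the agents outside $A_1\cup A_2$ and solve the equations of $L_i$ as $u_{L_i}=G_i(\xi_i,u_W)$. By Lemma 13(b), the maps
$$
\phi_a(\xi_i,w)=\lambda_a\bigl(\omega_a,G_i(\xi_i,w),w\bigr),\qquad a\in W_i,
$$
form an exclusive family. Its solution is $U_W$.

• Third, we apply Lemma 16, after replacing each nonzero $\mu_a$ by an equivalent probability (the case $\mu=0$ is trivial). The variable $U_Y$ is a function of $(\xi_1,U_W)$, and $U_Z$ is a function of $(\xi_2,U_W)$. Both independence statements follow. Finally, when $H=\mathbb U$,
$$
I(U_Y;U_Z\mid U_W)\le I(U_Y;T\mid U_W)+I(U_Y;U_Z\mid U_W,T).
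$$
The first term on the right is at most the entropy of $T$, and the second is zero. ∎

### 5.6 Without a density, every finite table occurs

*Proof of Theorem 10(c).* Indices are taken modulo $m$.

• First, we choose linear maps. Let $d=m^2$, and write $x\in\mathbb R^{2d}$ as a family of pairs $(s_{pq},t_{pq})$. Define $A_i,B_j:\mathbb R^{2d}\to\mathbb R^d$ by
$$
(A_ix)_{pq}=s_{pq}+\mathbf 1\{i=p\}\,t_{pq},\qquad (B_jx)_{pq}=t_{pq}-\mathbf 1\{j=q\}(M_{pq}-1)\,s_{pq}.
$$
The block $(p,q)$ of the map $(A_i,B_j)$ has determinant $1+\mathbf 1\{i=p,\,j=q\}(M_{pq}-1)$. So $(A_i,B_j)$ is invertible, and $|\det(A_i,B_j)|=M_{ij}$.

• Second, we define the model. Agents $y$ and $z$ observe no decisions and play independent uniform indices. The agents of $W_1=\{a_1,\dots,a_m\}$ observe $u_y$, and those of $W_2=\{b_1,\dots,b_m\}$ observe $u_z$. They decide in $\mathbb R^d$ as follows.

- If $u_y=k$, agent $a_k$ observes no other decision and plays a standard Gaussian vector. If $u_y=i\ne k$, it observes $(u_{a_i},u_{b_k})$ and plays $A_k(A_i,B_k)^{-1}(u_{a_i},u_{b_k})$.
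- If $u_z=k$, agent $b_k$ observes no other decision and plays a standard Gaussian vector. If $u_z=j\ne k$, it observes $(u_{a_{k-1}},u_{b_j})$ and plays $B_k(A_{k-1},B_j)^{-1}(u_{a_{k-1}},u_{b_j})$.

The information fields are generated by these observations and the private noises. Given $(u_y,u_z)=(i,j)$, the agents $a_i$ and $b_j$ can play first. The others then follow along the cycle $\cdots\to a_{k-1}\to b_k\to a_k\to\cdots$, which is cut at $a_i$ and $b_j$. This works for all policies, so the model is solvable. The sets $\{y\}\cup W_1$ and $\{z\}\cup W_2$ are closed and disjoint, so $y$ and $z$ are topologically separated.

• Third, we compute. Given $(U_y,U_z)=(i,j)$, put $X=(A_i,B_j)^{-1}(U_{a_i},U_{b_j})$. By induction along the cycle, $U_{a_k}=A_kX$ and $U_{b_k}=B_kX$ for all $k$. Thus $U_W$ is the image of $X$ under an injective linear map that does not depend on $(i,j)$. Conditioning on $U_W$ is therefore the same as conditioning on $X$. If $g$ is the standard Gaussian density on $\mathbb R^d$, the density of $X$ given $(i,j)$ is $M_{ij}\,g(A_ix)\,g(B_jx)$. Bayes' formula gives the result. ∎

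### 5.7 Solvability implies identification district by district

*Proof of Theorem 11.*

• Part (a). Let $W_1$ be the union of the districts where $m''_D=m_D$, and let $W_2=\mathbb A\setminus W_1$. By (7) and the construction in Lemma 14, there is a Borel partition $(C^\sigma)$ of $\mathbb U$ with $s_a(u)=s_a(u^{\sigma(a)})$ on $C^\sigma$ for all $a$. For any mechanisms, the law of the solution agrees on $C^\sigma$ with that of the truncation along $\sigma$.

By Lemma 15(a), the law of this truncation is a product of kernels, each of which depends only on the mechanisms of its own side. Denote them by $\kappa_j^\sigma$ for $m$ and by $\kappa_j'^\sigma$ for $m'$, and put
$$
R=\sum_\sigma\mathbf 1_{C^\sigma}\prod_j\tfrac12\bigl(\kappa_j^\sigma+\kappa_j'^\sigma\bigr).
$$
Apply (9) on each piece, and group the factors by side. We obtain nonnegative functions $f_1,f_2,f'_1,f'_2$ such that $Q[m]$, $Q[m']$, $Q[m'']$ and the law of the opposite hybrid have $R$-densities $f_1f_2$, $f'_1f'_2$, $f_1f'_2$ and $f'_1f_2$ respectively. All four are probabilities, and the first two are equal. Therefore
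$$
\int\Bigl(\sqrt{f_1f'_2}-\sqrt{f'_1f_2}\Bigr)^2dR=2-2\int\sqrt{f_1f_2\,f'_1f'_2}\,dR=0 .
$$
So the two hybrid densities are equal almost everywhere. Their product is $(f_1f_2)^2$, hence each equals $f_1f_2$.

• Part (b). The solution equals $u$ if and only if $\chi_{D,u}(t_D)=1$ for every $D$. Independence gives $Q=\prod_Dq_D$. If $q$ is another possible factor of $D$, then $\tilde Q=q\prod_{D'\ne D}q_{D'}$ is the law of a solution, hence a probability. Thus
$$
\sum_uQ(u)\log\frac{q(u)}{q_D(u)}=-\mathrm{KL}(Q\|\tilde Q)\le0 .
$$
When $Q>0$, equality holds only for $q=q_D$.

• Part (c). Suppose the condition holds, and let $\nu,\nu'$ have the same positive law. By (b), each difference $\nu_D-\nu'_D$ annihilates $\mathcal V_D$. Replacing $\nu_D$ by $\nu'_D$, one district at a time, therefore leaves $\theta$ unchanged.

Conversely, suppose that $\varphi(\cdot,t_{-D})\notin\mathcal V_D$ for some $D$ and $t_{-D}$. Products of strictly positive distributions span all functions of $t_{-D}$. So there are strictly positive $\nu_{D'}$, $D'\ne D$, for which the average $\bar\varphi$ of $\varphi(\cdot,t_{-D})$ is not in $\mathcal V_D$. Choose a function $h$ of $t_D$ that is orthogonal to $\mathcal V_D$ but not to $\bar\varphi$.

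The constant $1$ belongs to $\mathcal V_D$. Indeed, for any fixed $t_{-D}$, uniqueness and existence of the solution give
$$
\sum_u\chi_{D,u}(\cdot)\prod_{D'\ne D}\chi_{D',u}(t_{D'})=1 .
$$
Hence $h$ has sum zero. Let $\nu_D$ be uniform. For small $\varepsilon>0$, both $\nu_D$ and $\nu_D+\varepsilon h$ are strictly positive distributions. They give the same law, which is positive because constant response types realize every $u$. They give different values of $\theta$. ∎

## 6 Discussion

Unique solvability under all policies is enough to support the main tools of causal inference, with no ordering and no countability assumption. The reason is that a solvable model is assembled from its own sequential truncations, globally as a signed sum and locally on finitely many pieces.

This refines the distinction between discrete and continuous variables drawn in [11]. Continuous variables are not in themselves an obstacle to rule (6). The rule can fail only on the part of the law of $U_W$ that is singular with respect to every product measure. Even there, all the remaining dependence passes through one finite-valued variable.

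Solvability is a strong assumption, and it excludes ordinary linear feedback. Two questions also remain open. The bound of Theorem 10(b) is of order $|W|\log|W|$, whereas independent copies of the example in §5.6 give a lower bound of order $|W|$, and we do not know the true rate. And the criterion of Theorem 11(c) is a linear test on response types, whose number can be very large. It would be useful to know which information structures admit an efficient combinatorial test like that of [21].
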